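# Lower Bounds and Optimal Extrapolation Exponents for Multilevel Particle Filters with Point Process Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the multilevel particle filter of Alvarez, Jasra and Ruzayqat for diffusions observed through a marked point process. The method interpolates Euler paths on dyadic grids and reaches a mean square error (MSE) of $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2.5})$. We determine how much is gained by giving its levels arbitrary real weights. Our lower bounds assume dimension at least two, a resampling step after the first event, and a resampling coupling that uses only the particle weights.

If the level weights ignore the event times, nothing is gained: one Brownian model needs cost $c\epsilon^{-2.5}$, with error and cost averaged over the first event time. If they may use the $n$ event times then, for fixed $n$ and almost all times, the least cost over a class of analytic models is
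$$\epsilon^{-2}\exp\big\{(\log 1/\epsilon)^{\frac{n+1}{n+2}+o(1)}\big\}.$$
For rational times, the first not dyadic, the power $\frac{n+1}{n+2}$ becomes $\frac12$. Finally, in the Brownian model and for almost all times, the unbiased particle filter with a fixed base sample size of at least two costs at least $\epsilon^{-4+o(1)}$ with high probability.

**MSC classes**: 60G55, 60G35, 65C05, 65B05

## 1 Introduction

The filter of a diffusion observed at the times of a point process is usually approximated by discretizing time and running a particle filter (PF). Alvarez, Jasra and Ruzayqat [1] combine this with multilevel Monte Carlo [8], using the coupled particle filter (CPF) of [9]. Their multilevel particle filter (MLPF) lowers the cost of an MSE of $\epsilon^2$ from $\mathcal O(\epsilon^{-3})$ to $\mathcal O(\epsilon^{-2.5})$. They also adapt the unbiased particle filter (UPF) of [10]. The feature particular to their setting is that events fall between grid points, where the path is interpolated.

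When observations lie on the grid, there are two familiar ways to beat the exponent $2.5$. First, a constant diffusion coefficient reduces the variance of the CPF with step $\Delta$ and $N$ particles from $\mathcal O(\Delta^{1/2}/N)$ to $\mathcal O(\Delta/N)$ [9, 10]. Second, one can weight the levels so as to cancel terms of the bias. Lemaire and Pagès [13] obtain in this way the cost $\epsilon^{-2}\exp\{C\sqrt{\log 1/\epsilon}\}$, provided that the bias expands in powers of $\Delta$ with suitably bounded coefficients. We show that off-grid events remove the first improvement and change the order of the second.

The closest lower bound that we know is due to Beh, Del Moral and Jasra [4]. Under a non-degeneracy condition, they show that maximally coupled resampling has variance at least $c\Delta/N$ for large $N$. That bound leaves room for a cost of order $\epsilon^{-2}\log^2\epsilon$. Error coefficients that oscillate with the position of a point in its grid cell are known for binomial trees [7]. Extrapolation in several parameters is also well studied, see [14], but there the user chooses the design points. Here they are imposed by the binary digits of the event times.

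Under the assumptions of Section 2, our contributions are the following.

- We prove that the variance rate $\Delta^{1/2}/N$ of [1] is attained by a Brownian signal.
- For that signal, we prove that no weights chosen independently of the event times improve on $\epsilon^{-2.5}$ on average.
- For weights that use the event times, we prove upper and lower bounds over a class of analytic models. For almost all times, both have the exponent $\frac{n+1}{n+2}$. This is the main result.
- For the Brownian signal and almost all times, we prove that the UPF with a fixed base sample size is asymptotically more expensive than the ordinary PF.

The lower bounds concern the outputs of the algorithm in [1]. They do not apply to methods that change the grids or the coupling, such as [2, 11].

Section 2 describes the model and the estimators, and Section 3 states the results. All proofs are in the appendix.

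## 2 Modeling and Algorithms

### 2.1 Notations

For $x\in\mathbb R$, $\{x\}$ is the fractional part and $\langle x\rangle$ is the distance to the nearest integer. Components of a vector are written $x^{(k)}$, and $\|f\|$ is the supremum norm. We set $\Delta_l=2^{-l}$ and $\mathcal L=\log(1/\epsilon)$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the quantities $d,t,n,K,s$ introduced next.

### 2.2 Model

Fix integers $t\ge2$ and $n\ge1$, and event times $s=(s_1,\dots,s_n)$ with $0<s_1<\dots<s_n<t$. The signal solves
$$dX_r=b(X_r)dr+\sigma(X_r)dW_r,\qquad X_0=0\in\mathbb R^d .$$
Let $\lambda$ be the intensity and $g$ the density of the marks $y_{s_k}$. Let $h_k$ be a positive multiple of $\lambda(\cdot)g(\cdot,y_{s_k})$; the multiple affects neither the filter nor the algorithms. For a test function $\varphi$, the target is
$$\pi=\frac{\gamma(\varphi)}{\gamma(1)},\qquad \gamma(f)=\mathbb E\Big[f(X_t)\prod_{k=1}^nh_k(X_{s_k})\exp\Big\{-\int_0^t\lambda(X_r)dr\Big\}\Big].$$

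Fix $K\ge2$. We write $\mathcal M$ for the class of models $(b,\sigma,\lambda,h_1,\dots,h_n,\varphi)$ that satisfy the following.

**(H1)** Every scalar component $f$ of the model satisfies $\|\partial^\mu f\|\le K^{|\mu|+1}|\mu|!$ for all multi-indices $\mu$. Moreover $\sigma\sigma^*\ge I/K$, $\lambda\ge1/K$ and $h_k\ge1/K$.

Each such tuple arises from a model that satisfies assumptions (D1–3) of [1]. To see this, take marks in $\{0,\dots,n\}$, let $y_{s_k}=k$, set $g(x,k)=h_k(x)/(2nK^2\lambda(x))$ for $k\ge1$, and give the remaining mass to $0$.

The *Brownian example* is the following member of $\mathcal M$, for $d\ge2$:
$$b=0,\quad\sigma=I,\quad\lambda=1,\quad h_1(x)=1+\tfrac12\sin x^{(1)},\quad h_k=1\ (k\ge2),\quad\varphi(x)=\sin x^{(1)}+\sin x^{(2)} .$$

### 2.3 Discretization

Let $X^l$ be the Euler scheme with step $\Delta_l$, linearly interpolated between grid points. Define $\gamma^l$ and $\pi^l$ by replacing $X$ with $X^l$ and the integral with $\Delta_l\sum_{i=1}^{t/\Delta_l}\lambda(X^l_{i\Delta_l})$, as in the particle weights of [1]. Set $\pi^{-1}=0$. The positions of the events in their cells enter through
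$$u_l^{(k)}=\{2^ls_k\},\qquad v_l^{(k)}=\Delta_l\,u_l^{(k)}(1-u_l^{(k)}),\qquad \delta_l=\Delta_l^{1/2}\langle2^{l-1}s_1\rangle\ \ (l\ge1),\qquad\delta_0=1 .$$

### 2.4 Filtering

#### 2.4.1 Particle and Coupled Particle Filter

Let $D_0$ be the PF estimate of $\pi^0$ with $N_0$ particles. For $l\ge1$, let $D_l$ be the CPF estimate of $\pi^l-\pi^{l-1}$ with $N_l$ particles [1, Algorithms 1–4]. We always take $N_l\ge2$.

The CPF drives each pair of fine and coarse particles with one Brownian motion. At integer times it draws pairs of ancestors from a maximal coupling of the two weight vectors. Each of its two clouds is an ordinary PF.

For a bounded function, a PF has $L^2$ error at most $CN^{-1/2}$, where $C$ depends only on $t$, the supremum of the function, and upper and lower bounds for the potentials [6, Chapter 7]. Hence, uniformly over $\mathcal M$ and $l$,
$$\mathbb E\big[(D_l-\pi^l+\pi^{l-1})^2\big]\le C/N_l. \tag{1}$$

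The lower bounds use one further assumption.

**(H2)** $d\ge2$ and $s_1<t-1$. The coupling of the residual probabilities in [1, Algorithm 3] depends only on the two weight vectors.

The independent residual coupling of [9, 10] is of this type.

#### 2.4.2 Weighted Multilevel Particle Filter

For independent $D_l$, any $\bar L$ and any real $\alpha_0,\dots,\alpha_{\bar L}$, set
$$\widehat\pi=\sum_{l=0}^{\bar L}\alpha_lD_l,\qquad\mathrm{MSE}=\mathbb E[(\widehat\pi-\pi)^2],\qquad\mathrm{Cost}=\sum_{l=0}^{\bar L}2^lN_l .$$
This is the form of estimator used in [13]. The MLPF of [1] has $\alpha_l=1$. We put $\alpha_l=0$ for $l>\bar L$ and $w_l=\alpha_l-\alpha_{l+1}$, so that $\widehat\pi$ estimates $\sum_lw_l\pi^l$.

Let $\mathcal C(\epsilon,s)$ be the least cost at which $\mathrm{MSE}\le\epsilon^2$ holds for every model in $\mathcal M$. Thus $\bar L$, the weights and the particle numbers may depend on $\epsilon$ and $s$, but not on the model.

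#### 2.4.3 Unbiased Particle Filter

The UPF of [1] averages $M$ independent replicates. Each replicate draws a level $l$ with probability $\mathbb P_L(l)>0$, and then an index $p\ge0$ with probability $\mathbb P(p|l)>0$. We need only two facts. A replicate at level $l$ costs at least $2^l$. If $p=0$, it returns $D_l/(\mathbb P_L(l)\mathbb P(0|l))$, computed with a base number $N_*$ of particles.

## 3 Mathematical Analysis

We begin with the variance of the CPF.

**Proposition 3.1.** *Assume (H2). There is $c>0$, depending only on $t$, such that in the Brownian example, for all $l\ge0$ and $N_l\ge2$,*
$$\operatorname{Var}(D_l)\ge c\,\delta_l/N_l .$$

If $s_1$ is not a dyadic rational, then $\langle2^{l-1}s_1\rangle\ge1/4$ for infinitely many $l$. So the rate in [1, Proposition 3.1] cannot be improved, even when the Euler scheme is exact on the grid. The same is true of the cost, for all weights that ignore the event times.

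**Proposition 3.2.** *Assume (H2) and consider the Brownian example with $s_1$ ranging over $(0,1)$. Let $\bar L$ and the $\alpha_l$ be independent of $s_1$; the $N_l$ may be measurable functions of $s_1$. There is $c>0$, depending only on $t$, such that for all small $\epsilon$,*
$$\int_0^1\mathrm{MSE}\,ds_1\le\epsilon^2\quad\Longrightarrow\quad\int_0^1\mathrm{Cost}\,ds_1\ge c\,\epsilon^{-5/2}.$$

Our main result describes what can be achieved by using the event times.

**Theorem 3.1.** *Assume (H2).*

*(i) For Lebesgue almost every $s$ and all sufficiently small $\epsilon$,*
$$c\,\mathcal L^{\frac{n+1}{n+2}}(\log\mathcal L)^{-4}\le\log\big(\epsilon^2\mathcal C(\epsilon,s)\big)\le C\,\mathcal L^{\frac{n+1}{n+2}}\log\mathcal L .$$

*(ii) If all $s_k$ are rational and $s_1$ is not dyadic, the same bounds hold with $\frac{n+1}{n+2}$ replaced by $\frac12$.*

*The upper bounds do not need (H2). The lower bounds use only models with $b=0$ and $\sigma=I$.*

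The exponent can be understood by counting. Up to order $J$, the bias is a polynomial in $(\Delta_l,u_l)$ with about $J^{n+1}$ coefficients. Each level supplies one evaluation, so cancelling the polynomial takes $L\approx J^{n+1}$ levels. The remaining error is about $2^{-JL}$, which gives $L\approx\mathcal L^{(n+1)/(n+2)}$. For rational times, $u_l$ is eventually periodic and only the variable $\Delta_l$ remains.

The lower bound must also exclude estimators that put small weights on many finer levels. For this we construct a polynomial that equals one at the origin, vanishes at the first $L$ levels, and stays moderate at all later ones.

We end with the UPF.

**Proposition 3.3.** *Assume (H2), fix $N_*\ge2$ and consider the Brownian example. For almost every $s$ the following holds. Let $M$, $\mathbb P_L$ and $\mathbb P(\cdot|l)$ depend on $\epsilon$ in any way such that the UPF has variance at most $\epsilon^2$. Then its cost is at least $\epsilon^{-4}\mathcal L^{-5}$, with probability tending to one as $\epsilon\to0$.*

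For comparison, with constant $\sigma$ and observations on the grid, [10, Section 3.2] gives the cost $\epsilon^{-2}$ up to logarithms.

## A Mathematical Proofs

### A.1 The Brownian Example

**Proof of Proposition 3.1.** Write $N=N_l$ and $t_1=\lceil s_1\rceil\le t-1$. The particle weights are uniform at every integer time except $t_1$. Hence, just before resampling at $t_1$, the two clouds have the same positions $X^1,\dots,X^N$.

Let $p_j,\bar p_j$ be the fine and coarse normalized weights at $t_1$, and let $O_j,\bar O_j$ be the offspring numbers. For $l=0$ set $\bar p_j=\bar O_j=0$. Given everything up to and including this resampling, $D_l$ has mean
$$e^{-(t-t_1)/2}\,N^{-1}\sum_j(O_j-\bar O_j)\varphi(X^j). \tag{2}$$
The increments of the second coordinates over $[t_1-1,t_1]$ are i.i.d. standard normal. By (H2), they are independent of the other variables that determine (2). Also $\inf_x\operatorname{Var}(\sin(x+Z))>0$ for standard normal $Z$. Since offspring numbers are integers,
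$$\operatorname{Var}(D_l)\ge\frac c{N^2}\sum_j\mathbb E(O_j-\bar O_j)^2\ge\frac c{N^2}\sum_j\mathbb E|O_j-\bar O_j|\ge\frac cN\sum_j\mathbb E|p_j-\bar p_j| .$$
This settles $l=0$.

Let $l\ge1$, and let $x$ be the first coordinate of the coarse path of particle $j$ at time $s_1$. It is a centred Gaussian. The fine value is $x+\sqrt2\delta_lZ$, where $Z$ is standard normal and independent of the coarse paths and of the other particles.

As a function of the unnormalized weight of particle $j$, which lies in $[\frac12,\frac32]$, $p_j$ has derivative at least $1/(9N)$. The weight $\bar p_j$ does not involve $Z$. Comparing $Z$ with an independent copy $Z'$ therefore gives
$$2\,\mathbb E|p_j-\bar p_j|\ge\frac{\mathbb E|\sin(x+\sqrt2\delta_lZ)-\sin(x+\sqrt2\delta_lZ')|}{18N}=\frac{\mathbb E|\cos(x+\delta_lZ)|\;\mathbb E|\sin(\delta_lZ)|}{9N}.$$
The first factor is at least $\mathbb E\cos^2(x+\delta_lZ)\ge\frac12$, and the second is at least $c\delta_l$. ∎

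As the levels are independent, the Brownian example satisfies
$$\mathrm{MSE}\ge c\sum_l\alpha_l^2\delta_l/N_l. \tag{3}$$

**Proof of Proposition 3.2.** Here constants depend only on $t$, and we write $s,v_l$ for $s_1,v_l^{(1)}$. The first coordinate of $X^l_s$ has variance $s-v_l$, and covariance $s$ with that of $X^l_t$. A Gaussian computation gives
$$\pi^l=\pi\,e^{v_l/2},\qquad\pi=\tfrac12e^{-(s+t)/2}\sinh s .$$

*Step 1: the particle bias.* Since $s<1$, the particles are i.i.d. before the first resampling. Let $G_j$ be the fine value of $h_1$ for particle $j$, and let $f_j=e^{-(t-1)/2}\varphi(X^j)$. Set
$$U=N^{-1}\sum_jG_j(f_j-\pi^l),\qquad V=N^{-1}\sum_jG_j\ge\tfrac12,$$
and define $\bar U,\bar V$ likewise at level $l-1$. By (2), the bias of $D_l$ is
$$\mathbb E\Big[\frac UV-\frac{\bar U}{\bar V}\Big]=\mathbb E\Big[\frac{U-\bar U}V+\frac{\bar U(\bar V-V)}{V\bar V}\Big].$$
The summands of $U$ and $\bar U$ are centred. So the $L^2$ norms of $U-\bar U$, $\bar U$ and $V-\bar V$ are at most $C\delta_lN^{-1/2}$, $CN^{-1/2}$ and $C\delta_l$ respectively. The bias is therefore at most $C\delta_lN_l^{-1/2}$ in modulus. The same holds for $l=0$.

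By Cauchy–Schwarz, (3) and $\sum_l\delta_l\le C$, we get $|\sum_lw_l\pi^l-\pi|\le C\,\mathrm{MSE}^{1/2}$. Put
$$F(s)=\sum_lw_le^{v_l/2}-1 .$$
Since $\pi\ge c$ on $[\frac12,1)$ and $F(1-s)=F(s)$, we have $\|F\|_{L^2(0,1)}\le C\epsilon$.

*Step 2: the weights.* If $l>j$, then $e^{v_l/2}$ has period $2^{-l}$ and is orthogonal to $\cos(2\pi2^js)$. For $l\le j$, put $\phi(u)=e^{\Delta_lu(1-u)/2}$. Then $\phi'(1)-\phi'(0)=-\Delta_l$ and $|\phi'''|\le2\Delta_l^2$ on $[0,1]$. Three integrations by parts give
$$\int_0^1e^{v_l/2}\cos(2\pi2^js)\,ds=\int_0^1\phi(u)\cos(2\pi2^{j-l}u)\,du=-\frac{2^l(1+e_{jl})}{4\pi^24^j},\qquad|e_{jl}|\le\tfrac13 .$$
Hence $|\sum_{l\le j}2^lw_l(1+e_{jl})|\le C\epsilon4^j$.

For $T_j=\sum_{l\le j}2^l|w_l|$, this yields $T_j\le3T_{j-1}+C\epsilon4^j$. Thus $T_j\le C\epsilon4^j$, and so $|w_j|\le C\epsilon2^j$ for every $j$.

*Step 3: the cost.* From $|\int_0^1F|\le C\epsilon$ we get $\sum_l|w_l|\ge\frac14$. By Step 2, there is $j$ with $2^j\ge c/\epsilon$ and $\sum_{l<j}|w_l|\le\frac18$. Then $\sum_{l\ge j}|\alpha_l|\ge\frac1{16}$. By (3) and Cauchy–Schwarz,
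$$\epsilon\Big(\int_0^1\mathrm{Cost}\,ds\Big)^{1/2}\ge c\sum_l|\alpha_l|\int_0^1(2^l\delta_l)^{1/2}ds\ge c\sum_{l\ge j}|\alpha_l|2^{l/4}\ge c\,\epsilon^{-1/4}.\qquad∎$$

By the Borel–Cantelli lemma, almost every $s_1$ satisfies
$$\delta_l\ge c\,2^{-l/2}(l+1)^{-2}\qquad(l\ge0). \tag{4}$$
So does every rational $s_1$ that is not dyadic.

**Proof of Proposition 3.3.** Condition on the level and on the index $p$. For every $l$, one replicate then has variance at least $\operatorname{Var}(D_l)/\mathbb P_L(l)$. Proposition 3.1 gives $M\mathbb P_L(l)\ge c\delta_l\epsilon^{-2}/N_*$.

Take the least $l$ with $2^l\ge\epsilon^{-4}\mathcal L^{-5}$. By (4), $M\mathbb P_L(l)\ge c\mathcal L^{1/2}/N_*$. The probability that no replicate draws this level is at most $e^{-M\mathbb P_L(l)}$, which tends to zero. ∎

### A.2 Expansion of the Bias

We need an expansion of Talay–Tubaro type [16] that includes the interpolation and has explicit constants. The formal logarithm in Step 3 is borrowed from weak backward error analysis [5].

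**Lemma A.1.** *For each model in $\mathcal M$ there are polynomials $Q_j$ on $\mathbb R^n$, of degree at most $2j$, such that for all $J\ge2$ and $l\ge CJ\log J$,*
$$\Big|\pi^l-\pi-\sum_{j=1}^{J-1}\Delta_l^jQ_j(u_l)\Big|\le(J^{CJ}\Delta_l)^J .$$

**Proof.** Write $\Delta=\Delta_l$ and $\Phi(x)=x+b(x)\Delta+\sigma(x)\sqrt\Delta Z$, with $Z$ standard normal in $\mathbb R^d$. For $f\in C_b^\infty$, set
$$Sf(x)=\mathbb E[(e^{-\Delta\lambda}f)(\Phi(x))],\qquad H_kf(x)=\mathbb E\big[h_k\big(x+u_l^{(k)}(\Phi(x)-x)\big)(e^{-\Delta\lambda}f)(\Phi(x))\big].$$
For the levels considered, the events lie in distinct cells. Therefore
$$\gamma^l(f)=S^{m_0}H_1S^{m_1}\cdots H_nS^{m_n}f(0),\qquad m_k\Delta=s_{k+1}-s_k-\Delta\,\ell_k(u_l), \tag{5}$$
where $s_0=0$, $s_{n+1}=t$, and each $\ell_k:[0,1]^n\to[0,2]$ is affine.

Let $|f|_i=\sup_{|e|=1}\|\partial_e^if\|$. By Banach's theorem [3], the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. So $|f|_i$ also bounds the norm of $\nabla^if(x)$. Put $[f]_i=\max_{j\le i}B^{-j}|f|_j$, where $B=J^{C_1J}$ and $C_1$ is large.

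*Step 1: stability.* We claim that, for $i\le4J$,
$$|Sf|_i\le e^{CJ^2\Delta}|f|_i+J^{CJ}\Delta\max_{j<i}|f|_j. \tag{6}$$
Multiplication by $e^{-\Delta\lambda}$ obeys such a bound by the Leibniz rule, so it suffices to treat $\mathbb E[f\circ\Phi]$.

Let $V_j=\partial_e^j(\Phi(x)-x)$. Then $|V_j|\le C^jj!\sqrt\Delta(1+|Z|)$ and $|\mathbb EV_j|\le C^jj!\Delta$. Faà di Bruno's formula writes $\partial_e^i(f\circ\Phi)$ as a sum over the at most $i^i$ partitions of $\{1,\dots,i\}$. A singleton block supplies the argument $e+V_1$ to a derivative of $f$ at $\Phi$, and a block of size $j\ge2$ supplies $V_j$. There are three cases.

- The partition into singletons contributes at most $|f|_i\,\mathbb E\exp\{ie\cdot V_1+i|V_1|^2/2\}\le e^{Ci^2\Delta}|f|_i$.
- A partition with at least two larger blocks carries a factor $\Delta$ and a derivative of order below $i$.
- Suppose there is exactly one larger block, of size $j$. Replacing each $e+V_1$ by $e$ costs $J^{CJ}\Delta|f|_{i-j+1}$. Replacing $\Phi$ by $x$ then costs $C^jj!\Delta|f|_{i-j+2}$. What is left has mean at most $C^jj!\Delta|f|_{i-j+1}$ in modulus.

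In the last case, $|f|_i$ appears only for the $\binom i2$ partitions with $j=2$. This proves (6), and hence
$$[Sf]_i\le e^{CJ^2\Delta}[f]_i .$$
Let $U_0(\tau)$ be the semigroup of the diffusion killed at rate $\lambda$. Convergence of the Euler scheme and the Arzelà–Ascoli theorem give $[U_0(\tau)f]_i\le e^{CJ^2\tau}[f]_i$.

*Step 2: one step.* Call an $l$-dependent operator $T$ *expandable* if there are operators $T_j(u)$, polynomial in $u$ of degree at most $2j$ and independent of $J$ and $l$, such that
$$\sup_{u\in[0,1]^n}[T_p(u)f]_i+\Delta^{-p}\Big[Tf-\sum_{j<p}\Delta^jT_j(u_l)f\Big]_i\le J^{CJ^2}[f]_{i+4p}\qquad(i+4p\le4J).$$
Multiplying expansions shows that a product of two expandable operators is expandable.

Both $S$ and $H_k$ are even functions of $\sqrt\Delta$, because $Z$ is symmetric. Expand them in $\sqrt\Delta$ by Taylor's formula. By (H1), derivatives of total order at most $4J$ in $(x,\sqrt\Delta)$ produce coefficients whose moduli have total expectation at most $J^{CJ}$. Each derivative in $\sqrt\Delta$ brings at most one power of $u$. It follows that $H_k$ is expandable.

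It also follows that $S$ has an expansion $\sum_j\Delta^jS_j$, where $S_0=I$ and $S_1$ is the generator of $U_0$. For $j\ge1$ and $i+2j\le4J$, both $S_j$ and $\Delta^{-j}(S-\sum_{a<j}\Delta^aS_a)$ have norm at most $B^{3j}$ from $[\cdot]_{i+2j}$ to $[\cdot]_i$.

*Step 3: many steps.* Define $\mathcal A_j$ by the formal identity $\log\sum_j\Delta^jS_j=\sum_j\Delta^{j+1}\mathcal A_j$. Then $\mathcal A_0=S_1$. The operator $\mathcal A_j$ loses $2j+2$ derivatives and has norm at most $(2B^3)^{j+1}$. For $j\ge1$, put
$$U_j(\tau)=\sum_{a=1}^j\int_0^\tau U_0(\tau-r)\mathcal A_aU_{j-a}(r)\,dr,\qquad\text{so that}\qquad\partial_\tau U_j=\sum_{a=0}^j\mathcal A_aU_{j-a}.$$
Induction gives $[U_j(\tau)f]_i\le e^{CJ^2\tau}B^{Cj}[f]_{i+4j}$ for $\tau\le t$. The differential equation then gives $[\partial_\tau^kU_jf]_i\le J^{CJ^2}[f]_{i+4j+2k}$, whenever the last index is at most $4J$.

The differential equation also gives the identity of formal series
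$$e^{\Delta\partial_\tau}\sum_j\Delta^jU_j=\Big(\sum_a\Delta^aS_a\Big)\sum_j\Delta^jU_j .$$
Let $p\ge1$ and $V=\sum_{j<p}\Delta^jU_j$. In $V(\tau+\Delta)-SV(\tau)$, all Taylor terms of order at most $p$ cancel; note that $U_p$ drops out of the identity at order $p$. The remainder coming from $U_j$ uses $4j+2(p+1-j)\le4p$ derivatives. Hence
$$[V(\tau+\Delta)f-SV(\tau)f]_i\le J^{CJ^2}\Delta^{p+1}[f]_{i+4p}.$$
Summing over $m\le t/\Delta$ steps and using Step 1,
$$[S^mf-V(m\Delta)f]_i\le J^{CJ^2}\Delta^p[f]_{i+4p}.$$
Finally, expand $U_j(m_k\Delta)$ about $s_{k+1}-s_k$, with a remainder of order $p-j$. This shows that $S^{m_k}$ is expandable.

*Step 4: the ratio.* By (5), for $f\in\{1,\varphi\}$,
$$\Big|\gamma^l(f)-\gamma(f)-\sum_{j=1}^{J-1}\Delta^jc_j^f(u_l)\Big|\le(\Gamma\Delta)^J,\qquad\Gamma=J^{CJ},\qquad\deg c_j^f\le2j .$$
The $c_j^f$ do not depend on $J$. The bound obtained with $J=j+1$ therefore gives $|c_j^f|\le\Gamma^j$ on $[0,1]^n$ for $1\le j<J$.

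Since $\gamma(1)\ge c$, the ratio of the two truncated series is holomorphic and bounded for complex $|\Delta|\le c/\Gamma$. Its $j$th Taylor coefficient is a polynomial in $u$ of degree at most $2j$. Cauchy's estimates complete the proof. ∎

### A.3 Polynomials Along the Orbit of the Event Times

In this section $R=2^q$, and a *box* is a dyadic subcube of $[0,1)^n$ of side $1/R$.

**Lemma A.2.** *For almost every $s$ and all large $q$, the following hold among the levels $l\le R^{n+2}$.*

*(a) Any $R^n$ consecutive levels put at most $q^2$ of the points $u_l$ in each box.*

*(b) Any $q^3R^n$ consecutive levels put at least one of them in each box.*

*(c) $|\langle2^ls_1\rangle-\langle2^{l'}s_1\rangle|\ge R^{-2n-5}$ whenever $l\ne l'$.*

**Proof.** The statements depend only on $s$ modulo one, which we take to be uniform. The box containing $u_l$ is determined by the binary digits $l+1,\dots,l+q$ of the $s_k$. So levels in one residue class modulo $q$ give independent uniform boxes.

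In (a), a given class visits a given box at least $q$ times with probability at most $1/q!$. In (b), a given box is missed with probability at most $e^{-q^2}$. There are at most $CqR^{2n+2}$ choices of starting level, box and class.

The quantity in (c) is $\min_\pm\langle(2^l\pm2^{l'})s_1\rangle$, and each of these two terms is uniform on $[0,\frac12]$. So (c) fails with probability at most $C/R$. All three failure probabilities are summable in $q$. ∎

We call $s$ *typical* if it satisfies Lemma A.2 and (4). The next lemma gives the weights for the upper bound. Its last step is the norming set argument of [12].

**Lemma A.3.** *Suppose that one of the following holds:*

- *$s$ is typical, $q$ is large, $J=\lfloor c_0R\rfloor$ for a small $c_0=c_0(n)$, and $m=q^3R^n$;*
- *$s$ is rational, $J\ge2$, and $m\ge m_0(s)$.*

*Put $L=6Jm$. Then there are real $w_l$, $L/2\le l\le L$, such that $\sum_l|w_l|\le C^J$, $\sum_lw_l=1$, and*
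$$\sum_lw_l\Delta_l^jQ(u_l)=0\qquad(1\le j<J,\ \deg Q\le2J).$$

**Proof.** Let $s$ be typical, and take norms over $[0,1]^n$. Put $r=2J$ and $\Lambda=2\cdot6^{nr}$. We first show that, if $\deg Q\le r$, any $m$ consecutive levels up to $L$ contain one with
$$|Q(u_l)|\ge\|Q\|/\Lambda. \tag{7}$$
Assume $Q\ne0$, and let $T(u)=Q(u)\prod_k(4u^{(k)}(1-u^{(k)}))^r$. Chebyshev's growth inequality gives $\|Q\|\le4^{nr}\sup_{[1/4,3/4]^n}|Q|$. Hence $\|T\|\ge(3/16)^{nr}\|Q\|$.

A maximum point of $|T|$ therefore satisfies $4u^{(k)}(1-u^{(k)})\ge(3/16)^n$ for each $k$. On the box containing that point, Bernstein's inequality gives $|\nabla T|\le C_nr\|T\|$. If $c_0$ is small, then $|Q|\ge|T|\ge\|T\|/2$ on this box. Now (7) follows from Lemma A.2(b).

Next let $P_l=\sum_{j<J}\Delta_l^jQ_j(u_l)$, where $\deg Q_j\le r$ and $Q_0$ is constant. Put $M_j=\|Q_j\|$. The convex function $x\mapsto\max_j(\log_2M_j-jx)$ has at most $J-1$ corners. Split $[L/2,L]$ into $J$ intervals of length $3m$. On one of them a single index $j_*$ attains the maximum throughout. In the middle third of that interval,
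$$M_j\Delta_l^j\le2^{-m|j-j_*|}M_{j_*}\Delta_l^{j_*}\qquad\text{for all }j .$$
Choose $l$ in this middle third by applying (7) to $Q_{j_*}$. Since $2^m\ge8\Lambda$,
$$|P_l|\ge(\Lambda^{-1}-4\cdot2^{-m})M_{j_*}\Delta_l^{j_*}\ge|Q_0|/(2\Lambda).$$
Thus $(P_l)_{L/2\le l\le L}\mapsto Q_0$ is a well-defined linear functional, of norm at most $2\Lambda$ for the maximum norm. A Hahn–Banach extension gives the weights.

If $s$ is rational, then $u_l$ equals a fixed $u$ at all large multiples of some period. Use only those levels, and repeat the last argument with $M_j=|Q_j(u)|$ and $\Lambda=1$. ∎

For the lower bound we need interpolation. Let $z_l\in[0,\frac1{16}]^n$ have components $z_l^{(k)}=(v_l^{(k)}/\Delta_l)^2$. In the next two lemmas, norms are taken over this cube.

**Lemma A.4.** *Let $s$ be typical and $q$ large. Put $r=9nRq^4$ and $\Lambda=2^{Cq^3}$. Let $\mathsf B$ be a block of $R^n$ consecutive levels, all at most $R^{n+2}$. There is a linear map from data $(a_l)_{l\in\mathsf B}$ to polynomials $Q$ of degree at most $r$ such that $Q(z_l)=a_l$ on $\mathsf B$ and $\|Q\|\le\Lambda\max_l|a_l|$.*

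**Proof.** In each coordinate use the variables $e\in[0,\frac12]$ and $\psi\in[0,\pi]$ defined by $z=e^2(1-e)^2$ and $\cos\psi=1-32z$. At $z_l$ we have $e^{(k)}=\langle2^ls_k\rangle$. Direct calculation gives
$$\frac{d\psi}{de}=\frac8{\sqrt{2-(1-2e)^2}}\ge1,\qquad|z-z'|\ge|e-e'|^4 .$$

Call $l'\in\mathsf B\setminus\{l\}$ a *neighbour* of $l$ if $|\psi_l^{(k)}-\psi_{l'}^{(k)}|<1/R$ for all $k$. The point $u_{l'}$ then lies in one of $6^n$ boxes, so $l$ has at most $6^nq^2$ neighbours by Lemma A.2(a). By Lemma A.2(c), $|z_l^{(1)}-z_{l'}^{(1)}|\ge R^{-8n-20}$.

Consider the power of the Fejér kernel
$$\chi(\psi)=\Big(\frac{\sin(4R\psi)}{8R\sin(\psi/2)}\Big)^{2q^4}.$$
It is an even trigonometric polynomial of degree at most $8Rq^4$, and $0\le\chi\le\chi(0)=1$. At distance at least $1/R$ from $2\pi\mathbb Z$ we have $\chi\le4^{-q^4}$. Define
$$E_l(z)=\prod_{k=1}^n\big(\chi(\psi^{(k)}-\psi_l^{(k)})+\chi(\psi^{(k)}+\psi_l^{(k)})\big)\prod_{l'\text{ neighbour of }l}\frac{z^{(1)}-z_{l'}^{(1)}}{z_l^{(1)}-z_{l'}^{(1)}}.$$
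The first product is even in each $\psi^{(k)}$, so $E_l$ is a polynomial in $z$ of degree at most $r$.

We have $E_l(z_l)\ge1$ and $\|E_l\|\le2^{Cq^3}$. The polynomial $E_l$ vanishes at the neighbours of $l$, and has modulus at most $2^{Cq^3}4^{-q^4}$ at the other points of the block. So the matrix $(E_l(z_{l'}))_{l',l}$ has diagonal at least $1$ and absolute off-diagonal row sums at most $\frac12$. Its inverse has norm at most $2$ for the maximum norm. Interpolating in the span of the $E_l$ proves the lemma. ∎

Write $|P|_{\rm coef}$ for the sum of the moduli of the coefficients of a polynomial $P$.

**Lemma A.5.** *Let $s$ be typical, $q$ large and $L=2R^{n+1}$. There is a polynomial $P$ on $\mathbb R\times\mathbb R^n$ of degree at most $CRq^4$ such that $P(0)=1$, $|P|_{\rm coef}\le2^{CRq^4L}$, and*
$$P(\Delta_l^2,v_l)=0\quad(1\le l\le L),\qquad|P(\Delta_l^2,v_l)|\le2^{Cq^3}\quad(l>L).$$

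**Proof.** Put $m=R^n$ and $y_l=\Delta_l^2$, and take $r,\Lambda$ from Lemma A.4. For $L'\in\{L,L-m\}$, consider the blocks
$$\mathsf B_j=\big(L'-(2j-1)m,\ L'-(2j-2)m\big]\cap\mathbb Z,\qquad1\le j\le R .$$
The two families together cover $\{1,\dots,L\}$. We construct one polynomial for each family and take their product.

Fix $L'$. We seek $Q_1,\dots,Q_R$ of degree at most $r$ such that
$$1+\sum_{j=1}^Ry_l^{r+j}Q_j(z_l)=0\qquad(l\in\mathsf B_1\cup\dots\cup\mathsf B_R). \tag{8}$$
Since $z^{(k)}=(v^{(k)})^2/y$, the left side is a polynomial in $(y,v)$ of degree at most $2r+R$, with constant term $1$.

Define scales by
$$M_1=4^{(r+1)L'},\qquad M_{j+1}=4^{L'-(2j-1/2)m}M_j .$$
The exponent in the recursion is the midpoint of the gap below $\mathsf B_j$. For $l\in\mathsf B_j$, the ratio $M_{i+1}y_l/M_i$ is therefore at most $2^{-m}$ when $i\ge j$, and at least $2^m$ when $i<j$. Hence
$$M_iy_l^{r+i}\le2^{-m|i-j|}M_jy_l^{r+j},\qquad M_jy_l^{r+j}\ge M_1y_l^{r+1}\ge1. \tag{9}$$

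Consider the affine map that replaces each $Q_j$ by the interpolant on $\mathsf B_j$ of the data
$$-y_l^{-r-j}\Big(1+\sum_{i\ne j}y_l^{r+i}Q_i(z_l)\Big).$$
Use the norm $\max_j\|Q_j\|/M_j$. By (9), the constant part of the map has norm at most $\Lambda$, and the linear part has norm at most $4\Lambda2^{-m}\le\frac12$. Its fixed point solves (8) and satisfies $\|Q_j\|\le2\Lambda M_j$.

For $l>L$ we have $M_jy_l^{r+j}\le2^{-m(j-1)}$, so the left side of (8) has modulus at most $1+4\Lambda$. Finally, $|Q_j|_{\rm coef}\le C^r\|Q_j\|$ by expansion in Chebyshev polynomials, and $M_j\le4^{(r+R)L}$. ∎

### A.4 From Small Bias to Moment Conditions

**Lemma A.6.** *Let $d\ge2$. There are $\theta>0$ and numbers $\zeta_l\in[0,C]$, with $\zeta_0=0$, for which the following holds. Let $A\ge1$ and $0<\eta<1$, and let $(w_l)$ be finitely supported with*
$$\sum_l|w_l|\le A,\qquad\sup_{\mathcal M}\Big|\sum_lw_l\pi^l-\pi\Big|\le A\eta .$$
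*Then every polynomial $P$ of degree at most $r$, where $r\ge1$, with $P(0)=1$ satisfies*
$$\Big|\sum_lw_l\zeta_lP(\Delta_l^2,v_l)-1\Big|\le A\eta^\theta(Cr)^{Cr}|P|_{\rm coef}.$$

**Proof.** *Step 1: a family of models.* Take $b=0$, $\sigma=I$ and
$$\lambda=1-\rho_0f_0(x^{(2)}),\qquad h_k=1+\rho_kf_k(x^{(1)}),\qquad\varphi=\varphi_1(x^{(1)})\varphi_2(x^{(2)}).$$
Here $|\rho_k|\le\frac12$, and each $f_k$ and $\varphi_i$ is a sine or cosine with frequency in $[0,1]$. These models lie in $\mathcal M$.

The derivatives of $\pi^l$ and $\pi$ in $\rho$, up to order $n+2$, are uniformly bounded. A mixed difference quotient with step $\frac12\eta^{1/(n+2)}$ therefore gives
$$\Big|\partial_{\rho_0}\cdots\partial_{\rho_n}\Big(\sum_lw_l\pi^l-\pi\Big)\Big|_{\rho=0}\le CA\eta^{1/(n+2)}. \tag{10}$$
This derivative is linear in each $f_k$ and each $\varphi_i$. So (10) also holds for
$$f_k(x)=e^{\mathrm i\omega_kx},\qquad\varphi_1(x)=e^{\mathrm ix},\qquad\varphi_2(x)=e^{-\mathrm i\omega_0x},\qquad\omega_k\in[0,1].$$
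Put $a_k=\omega_k^2/2$ and $a=(a_1,\dots,a_n)$. The two coordinates are independent, so the mixed derivative of $\pi^l$ is a product $\kappa^l(a)\nu^l(a_0)$. Likewise, that of $\pi$ is $\kappa(a)\nu(a_0)$.

*Step 2: the first factor.* Let $W$ be a scalar Brownian motion and $W^l$ its interpolant at level $l$. Then $\kappa^l$ is the joint cumulant of $e^{\mathrm iW_t}$ and the variables $\exp\{\mathrm i\omega_kW^l_{s_k}\}$. It is entire in the frequencies, and locally bounded uniformly in $l$.

Choose $l_0\ge1$ such that the events lie in distinct cells for $l\ge l_0$. At those levels, interpolation changes the covariance matrix of $(W_{s_1},\dots,W_{s_n},W_t)$ only by subtracting $v_l^{(k)}$ from the $k$th variance. Hence
$$\kappa^l(a)=e^{a\cdot v_l}\kappa(a)\qquad(l\ge l_0).$$

The derivative $\partial_{\omega_1}\cdots\partial_{\omega_n}\kappa$ at zero is the joint cumulant of $\mathrm iW_{s_1},\dots,\mathrm iW_{s_n}$ and $e^{\mathrm iW_t}$. It equals $(-1)^ne^{-t/2}s_1\cdots s_n\ne0$. So there is $a_*\in(0,\frac12)^n$ with $\kappa(a_*)\ne0$. On a small polydisc $\Omega$ about $a_*$, the ratios $\kappa^l/\kappa$ are holomorphic in $a$ and uniformly bounded.

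*Step 3: the second factor.* We have
$$\nu^l(a_0)=2e^{-a_0t}\Delta_l\sum_{i=1}^{t/\Delta_l}\sinh(a_0i\Delta_l),$$
and $\nu$ is the corresponding integral. Summing the series gives
$$\frac{\nu^l(a_0)}{\nu(a_0)}=\beta(a_0\Delta_l)+\frac{\Delta_l}t\beta(a_0t),\qquad\beta(x)=\frac x2\coth\frac x2=\sum_{j\ge0}\beta_jx^{2j}.$$
Euler's formula for the Bernoulli numbers shows that $|\beta_j|\ge(2\pi)^{-2j}$.

*Step 4: extracting coefficients.* The function
$$\Psi(a_0,a)=\sum_lw_l\frac{\kappa^l(a)}{\kappa(a)}\Big(\beta(a_0\Delta_l)+\frac{\Delta_l}t\beta(a_0t)\Big)-1$$
is holomorphic and bounded by $CA$ on $\{|\Re a_0|<1,\ |\Im a_0|<1/t\}\times\Omega$. By (10), it is bounded by $CA\eta^{1/(n+2)}$ at the real points with $a_0\in[\frac14,\frac12]$.

We use the two-constants theorem [15, Section 4.3]. Suppose a holomorphic function is bounded by $M$ on a disc or rectangle, and by $m\le M$ on a segment inside it. Then it is bounded by $m^\vartheta M^{1-\vartheta}$ on any compact subset, where $\vartheta>0$ depends only on the sets. Applying this in each variable in turn gives $|\Psi|\le CA\eta^\theta$ on a fixed polydisc about $(0,a_*)$.

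Apply Cauchy's estimates and divide by $\beta_j$. For $j+|\mu|\le r+l_0+1$, we obtain
$$\Big|\sum_lw_l\Big(\Delta_l^{2j}+\frac{\Delta_l}tt^{2j}\Big)\,\partial^\mu\frac{\kappa^l}\kappa(a_*)-\mathbb I_{\{(j,\mu)=0\}}\Big|\le A\eta^\theta(Cr)^{Cr}.$$

Let $\Pi(y)=(1-y/t^2)\prod_{l<l_0}(1-y/\Delta_l^2)$. Combine these inequalities, using the coefficient of $y^jv^\mu$ in $\Pi(y)P(y,v)$ as the multiplier for $(j,\mu)$. The terms containing $t^{2j}$ cancel because $\Pi(t^2)=0$. The terms with $l<l_0$ cancel because $\Pi(\Delta_l^2)=0$. For $l\ge l_0$, the derivative equals $v_l^\mu e^{a_*\cdot v_l}$. This proves the lemma with $\zeta_l=\Pi(\Delta_l^2)e^{a_*\cdot v_l}$. ∎

### A.5 Proof of Theorem 3.1

*Upper bound.* Take the weights of Lemma A.3. In the rational case, use $m=\lceil C_2\log J\rceil$ with $C_2$ large. By Lemma A.1, for large $q$ or $J$,
$$\sup_{\mathcal M}\Big|\sum_lw_l\pi^l-\pi\Big|\le C^J(J^{CJ}2^{-L/2})^J\le2^{-JL/4}.$$
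Choose the least $q$, or the least $J$ in the rational case, for which the right side is at most $\epsilon/2$. Then $JL\asymp\mathcal L$.

- For typical $s$, $JL\asymp q^3R^{n+2}$ and $L\asymp q^3R^{n+1}$. So $L\le C\mathcal L^{(n+1)/(n+2)}\log\mathcal L$.
- For rational $s$, $JL\asymp J^2\log J$ and $L\asymp J\log J$. So $L\le C\mathcal L^{1/2}\log\mathcal L$.

Set $\bar L=L$ and $\alpha_l=\sum_{j\ge l}w_j$, so that $\sum_l|\alpha_l|\le e^{CL}$. By (1), the choice $N_l=\lceil\epsilon^{-2}e^{C'L}\rceil$, with $C'$ large, brings $\widehat\pi$ within $\epsilon/2$ of $\sum_lw_l\pi^l$ in $L^2$. The cost is at most $\epsilon^{-2}e^{CL}$.

*Lower bound.* Take any estimator with $\mathrm{MSE}\le\epsilon^2$ throughout $\mathcal M$, and put $A=\max(1,\epsilon\,\mathrm{Cost}^{1/2})$. Then $N_l\le A^2\epsilon^{-2}2^{-l}$. By (4), $\delta_l\ge c2^{-3l/5}$. The Brownian example belongs to $\mathcal M$, so (3) gives
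$$|\alpha_l|N_l^{-1/2}\le C\epsilon\,2^{3l/10},\qquad|\alpha_l|+|w_l|\le CA\,2^{-l/5}. \tag{11}$$
Combining (11) with (1),
$$\sup_{\mathcal M}\Big|\sum_lw_l\pi^l-\pi\Big|\le\epsilon+CA\sum_l\min(\epsilon2^{3l/10},2^{-l/5})\le CA\epsilon^{2/5}.$$
So Lemma A.6 applies, with $CA$ in place of $A$ and $\eta=\epsilon^{2/5}$.

For typical $s$, insert the polynomial of Lemma A.5. Only the levels $l>L$ remain in the sum, and (11) controls their weights. Therefore
$$1\le CA\big(\epsilon^{2\theta/5}\,2^{Cq^4R^{n+2}}+2^{Cq^3-L/5}\big),\qquad L=2R^{n+1}.$$
Choose the largest $q$ with $2^{Cq^4R^{n+2}}\le\epsilon^{-\theta/5}$. Then $q^4R^{n+2}\asymp\mathcal L$ and $L=o(\mathcal L)$. It follows that
$$\log A\ge cL\ge c\,\mathcal L^{(n+1)/(n+2)}(\log\mathcal L)^{-4}.$$

In case (ii), insert instead $P(y,v)=\prod_{l=1}^L(1-4^ly)$. This polynomial vanishes at levels $1,\dots,L$, is bounded by $1$ at later levels, and has $|P|_{\rm coef}\le2^{CL^2}$. Hence
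$$1\le CA\big(\epsilon^{2\theta/5}2^{CL^2}+2^{-L/5}\big).$$
Taking $L=\lfloor c\mathcal L^{1/2}\rfloor$ with $c$ small gives $\log A\ge c\mathcal L^{1/2}$.

In both cases $A>1$ for small $\epsilon$, so $\epsilon^2\,\mathrm{Cost}=A^2$. This proves the lower bounds. ∎

## References

[1] Alvarez, M., Jasra, A. & Ruzayqat, H. (2023). Unbiased and multilevel methods for a class of diffusions partially observed via marked point processes. arXiv:2311.09875.

[2] Ballesio, M., Jasra, A., von Schwerin, E. & Tempone, R. (2020). A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981.

[3] Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* **7**.

[4] Beh, J., Del Moral, P. & Jasra, A. (2026). Multilevel filtering on manifolds with light Schrödinger bridges. arXiv:2611.22443.

[5] Debussche, A. & Faou, E. (2012). Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.* **50**.

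[6] Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

[7] Diener, F. & Diener, M. (2004). Asymptotics of the price oscillations of a European call option in a tree model. *Math. Finance* **14**.

[8] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**.

[9] Jasra, A., Kamatani, K., Law, K. J. H. & Zhou, Y. (2017). Multilevel particle filters. *SIAM J. Numer. Anal.* **55**.

[10] Jasra, A., Law, K. J. H. & Yu, F. (2020). Unbiased filtering of a class of partially observed diffusions. arXiv:2002.03747.

[11] Jasra, A., Maama, M. & Ombao, H. (2023). Antithetic multilevel particle filters. arXiv:2301.12371.

[12] Jetter, K., Stöckler, J. & Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* **68**.

[13] Lemaire, V. & Pagès, G. (2017). Multilevel Richardson–Romberg extrapolation. *Bernoulli* **23**.

[14] Oates, C. J., Howey, R. & Karvonen, T. (2026). Sparse probabilistic Richardson extrapolation. arXiv:2604.02072.

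[15] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[16] Talay, D. & Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* **8**.
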